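\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newtheorem*{defn}{Definition}
\newtheorem*{mainagain}{Theorem \ref{thm:main}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\ket}[1]{|#1\rangle}
\title{Gradients of VSQL: A Short Proof without Haar Moment Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of the gradient at a random starting point is a basic test for a variational quantum classifier. For Variational Shadow Quantum Learning (VSQL), Li, Song and Wang showed that the gradient has mean zero and a variance governed by the width of the shadow circuit, provided that the part of the circuit before or after the differentiated gate is a unitary 2-design. In this paper, we prove their result in a few lines from the definition of a design. The gradient is half the difference of two Pauli expectations, and the mean square of each follows from Parseval's identity because all non-identity Pauli strings have the same spectrum. The proof needs no Haar moment formula, representation theory or commutator estimate, and it treats both positions of the design at once. Moreover, the resulting bound is optimal for every input state. A short supplement recovers the exact value of the variance and determines when it vanishes.
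\end{abstract}

\section{Introduction}

Variational quantum algorithms train a parameterized circuit with a classical optimizer, and classification is one of their most studied uses. A basic obstacle is the Barren Plateau (BP) phenomenon \citep{McClean}: in a sufficiently random circuit, gradients are exponentially small in the number of qubits. The VSQL classifier of \citet*{VSQL} responds by sliding a narrow circuit along the input and passing the measured features to a classical network. Its main theoretical guarantee, Proposition~5 of that paper, evaluates the mean and variance of the gradient in terms of the width $n_{qsc}$ of this circuit instead of the size $n$ of the input.

Such variances have been computed in several ways. The usual one starts from the Weingarten formula for second Haar moments \citep{McClean,Uvarov,Holmes,Mele}, and another uses the representation theory of the dynamical Lie group \citep{Fontana,Ragone}. The original proof for VSQL is of the first kind. It quotes the moment formulas, splits into two cases according to the position of the design, and bounds the resulting commutators by rearranging a doubly stochastic matrix. \citet[Proposition~6]{Dragoi} recently gave a much shorter derivation of the upper bound, in which the two cases are still treated separately.

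The work closest to ours compares gradients with values of the cost. \citet[Lemma~2]{Arrasmith} used the parameter-shift rule to turn an assumed concentration of the cost into a gradient bound. \citet[Eq.~(1) and Theorem~1]{LiWu} combined that rule with a sum over Pauli strings that are equivalent under a symmetry. Their setting has uniform angles and invariance under single-qubit Clifford gates. This symmetry relates a full-weight string to only $3^{n_{qsc}}$ strings, which gives a weaker bound than the one needed here.

\medskip\noindent\textbf{Contributions.}
We show that these two ingredients, neither of which is new, make up a complete proof of the VSQL guarantee. The point is that a design on \emph{either} side of the gate makes \emph{both} shifted circuits designs, and that a design treats all $4^{n_{qsc}}-1$ non-identity strings alike. The first observation removes the case distinction and the commutators, and the second removes the moment formulas. The only estimate left is $(a-b)^2\le 2a^2+2b^2$, and it gives the optimal constant (Theorem~\ref{thm:main}). For completeness, we also recover the known exact expressions for the variance (Proposition~\ref{prop:exact}) and the classification theorems of \citet{VSQL} (Proposition~\ref{prop:class}). The main proof uses neither of these.

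\section{Method}

\subsection{Preliminaries and notations}

Put $d=2^{n_{qsc}}$, where $n_{qsc}\ge1$, and write $\|A\|^2=\Tr(A^\dagger A)$. Let $\cP$ be the set of the $d^2-1$ non-identity Pauli strings in $\{\I,X,Y,Z\}^{\otimes n_{qsc}}$. Each of them is Hermitian, is traceless and squares to $\I$, so its eigenvalues are $+1$ and $-1$ with multiplicity $d/2$ each. Hence any two are unitarily similar. Together with $\I$ they form an orthogonal basis of the Hermitian matrices, with $\|Q\|^2=d$. Parseval's identity for a Hermitian matrix $B$ therefore reads
\begin{equation}\label{eq:parseval}
\sum_{Q\in\cP}\big(\Tr(QB)\big)^2=d\Tr(B^2)-(\Tr B)^2 .
\end{equation}

The input of VSQL is an $n$-qubit state, and $\rho_i$ denotes its reduced state on the $i$-th window of $n_{qsc}$ consecutive qubits. The \emph{shadow circuit} on this window is
\[
U(\bm\theta)=U_L(\theta_L)V_L\cdots U_1(\theta_1)V_1,
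\qquad U_l(\theta_l)=e^{-\ii\theta_lP_l/2},
\]
with $P_l\in\cP$ and fixed unitaries $V_l$. We factor it as $U=U_{>l}U_{\le l}$, where $U_{\le l}$ collects the gates of index at most $l$. The \emph{shadow features} are
\[
o_i=\Tr\big(O\,U\rho_iU^\dagger\big),\qquad O=X\otimes\cdots\otimes X\in\cP .
\]
The predicted label is $0$ if the score $\sum_iw_io_i+b$ is negative, and $1$ otherwise.

Expectations are taken over the random initial angles. The two halves $U_{>l}$ and $U_{\le l}$ are independent throughout, as they are in \citet{VSQL}, where one half is averaged with the other held fixed. The angles need not be uniform.

\subsection{Sketch of our method}

We never average over one half of the circuit by itself. Instead, we write the gradient through two complete circuits, each of which is a design. For the output state of either circuit, Eq.~\eqref{eq:parseval} says that the squared Pauli expectations add up to $d\Tr(\rho_i^2)-1$. On average every string receives the same share of this total, and the share of $O$ is our bound on the variance.

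\subsection{Analytical gradients}

Since $U_l(\theta_l)=\cos(\theta_l/2)\,\I-\ii\sin(\theta_l/2)P_l$, a shadow feature depends on $\theta_l$ through a linear combination of $1$, $\cos\theta_l$ and $\sin\theta_l$. Each of these three functions satisfies $2f'(t)=f(t+\pi/2)-f(t-\pi/2)$. This is the parameter-shift rule \citep{Mitarai,Schuld}:
\begin{equation}\label{eq:shift}
\frac{\partial o_i}{\partial\theta_l}=\frac{o_+-o_-}{2},
\qquad o_\pm=\Tr\big(O\,U_\pm\rho_iU_\pm^\dagger\big),
\qquad U_\pm=U_{>l}\,e^{\mp\ii\pi P_l/4}\,U_{\le l}.
\end{equation}

\section{Theoretical Performance Analysis}

\subsection{Escape of Barren Plateau}

We first recall the randomness assumption, in a form that includes the finite designs used by \citet{VSQL}.

\begin{defn}
A random $d\times d$ unitary $H$ is a unitary 2-design \citep{Dankert} if $\E\,p(H)$ equals the Haar average of $p$ whenever the polynomial $p$ is homogeneous of the same degree, at most $2$, in the entries of $H$ and in their complex conjugates.
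\end{defn}

\begin{thm}[\citealp{VSQL}, Proposition 5]\label{thm:main}
Suppose that at least one of $U_{>l}$ and $U_{\le l}$ is a unitary 2-design. Then, with $d=2^{n_{qsc}}$,
\begin{equation}\label{eq:main}
\E\Big[\frac{\partial o_i}{\partial\theta_l}\Big]=0,
\qquad
\Var\Big[\frac{\partial o_i}{\partial\theta_l}\Big]=-\frac14\cdot\frac{C(\rho_i)}{d^2-1},
\end{equation}
where the constant $C(\rho_i)$ satisfies
\begin{equation}\label{eq:range}
-4d<-4\big(d\Tr(\rho_i^2)-1\big)\le C(\rho_i)\le0 .
\end{equation}
\end{thm}

The proof opens the Supplementary Material. As in the original, $C(\rho_i)$ also depends on the distribution of the circuit. The original statement prints its range as the open interval $(-4d,0)$, while the proof given there establishes $(-4d,0]$. The latter is the correct range, since the feature is constant when $\rho_i=\I/d$.

An example shows that both weak inequalities in Eq.~\eqref{eq:range} are attained for every $\rho_i$. Take $l=L$ and let $U_{\le L}$ be a design, so that $U_-=\ii P_LU_+$. If $P_L$ commutes with $O$, then $o_-=o_+$ and $C(\rho_i)=0$. If it anticommutes with $O$, then $o_-=-o_+$. The one estimate in the proof, Eq.~\eqref{eq:estimate}, is then an equality, and $C(\rho_i)=-4(d\Tr(\rho_i^2)-1)$.

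The next proposition locates the constant within this range. Parts (i) and (ii) are the expressions found in the proof of \citet{VSQL}; for formulas of this type in all three cases, see \citet[Appendix~E]{Holmes}.

\begin{prop}\label{prop:exact}
Put $\sigma=U_{\le l}\rho_iU_{\le l}^\dagger$ and $\widetilde O=U_{>l}^\dagger OU_{>l}$.
\begin{enumerate}
\item[(i)] If $U_{>l}$ is a 2-design, then $C(\rho_i)=-d\,\E\|[P_l,\sigma]\|^2\ge-2d\Tr(\rho_i^2)$.
\item[(ii)] If $U_{\le l}$ is a 2-design, then $C(\rho_i)=-\big(\Tr(\rho_i^2)-1/d\big)\,\E\|[P_l,\widetilde O]\|^2$.
\item[(iii)] If both are 2-designs, then $C(\rho_i)=-\frac{2d^2}{d^2-1}\big(d\Tr(\rho_i^2)-1\big)$.
\end{enumerate}
\end{prop}

Thus the strict inequality $C(\rho_i)<0$ fails exactly when $\rho_i=\I/d$ or the relevant commutator vanishes almost surely. In case (iii), the variance is bounded below independently of $n$ as long as the width is fixed and the purity $\Tr(\rho_i^2)$ stays away from $1/d$. In this sense a narrow shadow circuit escapes the BP.

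\subsection{Theoretical classification ability}

The theorems of \citet{VSQL} on which states can be separated (their Theorems 2, 3 and 6 and Corollary 2.1) are elementary. We collect them here and give condensed forms of the original arguments in the Supplementary Material.

\begin{prop}\label{prop:class}
\leavevmode
\begin{enumerate}
\item[(i)] VSQL can distinguish two states if and only if their feature vectors differ for some $\bm\theta$.
\item[(ii)] If all $m$-qubit shadow circuits are allowed, this happens if and only if the reduced states differ on some window of width $m$. For $m'<m\le n$, failure at width $m$ implies failure at width $m'$, and the converse is false.
\item[(iii)] For $u,v\in[0,1]$, let $\ket{\psi_u}=\sqrt{1-u^2}\ket{00}+u\ket{10}$ and $\ket{\psi_{v\pm}}=\pm\sqrt{1-v^2}\ket{01}+v\ket{10}$. One shadow circuit consisting of the single gate $R_y(\theta)=e^{-\ii\theta Y/2}$ separates the two families, apart from the state $\ket{10}$ that belongs to both.
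\end{enumerate}
\end{prop}

\section{Discussions}

We have derived the gradient guarantee of VSQL from a trigonometric identity and Parseval's identity. The argument explains the two quantities in the bound: $d^2-1$ is the number of non-identity Pauli strings, and $d\Tr(\rho_i^2)-1$ is the total weight that they share.

The proof applies unchanged to any observable that is traceless and squares to $\I$, and to any Hermitian generator that squares to $\I$. It also needs less than the theorem assumes, namely that $U_+$ and $U_-$ are designs. For instance, this holds if the whole circuit is a design and $\theta_l$ is uniform on $[0,2\pi]$ and independent of the other angles, with no assumption on either half. A positive lower bound for an individual derivative does require more, as the example after Theorem~\ref{thm:main} shows.

\newpage
\begin{center}
{\Large\textbf{Supplementary Material}}
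\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proof details}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{mainagain}
If at least one of $U_{>l}$ and $U_{\le l}$ is a unitary 2-design, then $\partial o_i/\partial\theta_l$ has mean $0$ and variance $-C(\rho_i)/(4(d^2-1))$, where $-4d<-4(d\Tr(\rho_i^2)-1)\le C(\rho_i)\le0$.
\end{mainagain}

A 2-design remains one when it is multiplied, on either side, by an independent unitary. Indeed, once we condition on that unitary, the multiplication preserves both the degrees of a polynomial and the Haar measure.

\begin{lem}\label{lem:share}
If $H$ is a 2-design and $B$ is a fixed Hermitian matrix, then
\[
\E\big(\Tr(OHBH^\dagger)\big)^2=\frac{d\Tr(B^2)-(\Tr B)^2}{d^2-1}.
\]
\end{lem}

\begin{proof}
Every $Q\in\cP$ equals $S^\dagger OS$ for some unitary $S$, and $SH$ is a 2-design. Hence $\E(\Tr(QHBH^\dagger))^2$ is the same for all $d^2-1$ strings $Q$. By Eq.~\eqref{eq:parseval} applied to $HBH^\dagger$, these numbers add up to $d\Tr(B^2)-(\Tr B)^2$.
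\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each of the circuits $U_\pm$ in Eq.~\eqref{eq:shift} is the product of a 2-design and an independent unitary, so it is a 2-design. Therefore $\E o_+=\E o_-$, and the gradient has mean zero. By Lemma~\ref{lem:share} with $B=\rho_i$,
\begin{equation}\label{eq:estimate}
0\le\Var\Big[\frac{\partial o_i}{\partial\theta_l}\Big]
=\E\Big(\frac{o_+-o_-}{2}\Big)^2
\le\frac{\E o_+^2+\E o_-^2}{2}
=\frac{d\Tr(\rho_i^2)-1}{d^2-1}.
\end{equation}
Multiplying by $-4(d^2-1)$ and using $\Tr(\rho_i^2)\le1$ gives Eq.~\eqref{eq:range}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
Since $\partial\sigma/\partial\theta_l=-\frac{\ii}{2}[P_l,\sigma]$, we have
\[
\frac{\partial o_i}{\partial\theta_l}=\Tr(\widetilde OB)=\Tr(A\sigma),
\qquad B=-\frac{\ii}{2}[P_l,\sigma],\qquad A=\frac{\ii}{2}[P_l,\widetilde O].
\]
Both $A$ and $B$ are Hermitian and traceless.

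(i) Condition on $U_{\le l}$, which fixes $B$. Lemma~\ref{lem:share} with $H=U_{>l}$ gives the variance $d\,\E\|B\|^2/(d^2-1)$, which is the stated formula. The inequality follows from
\[
\|[P_l,\sigma]\|^2=2\Tr(\sigma^2)-2\Tr(\sigma\cdot P_l\sigma P_l)\le2\Tr(\rho_i^2),
\]
because a product of two positive semidefinite matrices has nonnegative trace.

(ii) For Hermitian $M$, put $q(M)=\E(\Tr(M\sigma))^2$. This quadratic form is invariant under unitary conjugation, since $U_{\le l}$ is a 2-design. Diagonalizing $M$ and permuting its diagonal entries shows that $q(M)$ is a symmetric quadratic form in the eigenvalues of $M$. Hence $q(M)=\alpha\Tr(M^2)+\beta(\Tr M)^2$ for some constants $\alpha,\beta$. Taking $M=O$ and using Lemma~\ref{lem:share}, we get $\alpha=(\Tr(\rho_i^2)-1/d)/(d^2-1)$. Now condition on $U_{>l}$, which fixes $A$. The variance is $\E q(A)=\alpha\,\E\|A\|^2$, as claimed.

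(iii) We count anticommuting strings, as in \citet{Uvarov}. Write $\widetilde O=\sum_{Q\in\cP}c_QQ$, where $c_Q=\Tr(\widetilde OQ)/d$. Lemma~\ref{lem:share}, applied to $U_{>l}$ and the matrix $Q$, gives $\E c_Q^2=1/(d^2-1)$. The commutator $[P_l,Q]$ is $2P_lQ$ if $Q$ anticommutes with $P_l$ and is $0$ otherwise, and the matrices $P_lQ$ are orthogonal. Exactly half of all $d^2$ strings anticommute with $P_l$, since multiplication by one such string exchanges the commuting and anticommuting strings up to phases. Therefore
\[
\E\|[P_l,\widetilde O]\|^2=4d\cdot\frac{d^2}{2}\cdot\frac1{d^2-1}=\frac{2d^3}{d^2-1},
\]
and substituting this into (ii) proves (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:class}}

\begin{proof}
(i) Equal feature vectors give equal scores. If $\bm o^{(0)}\ne\bm o^{(1)}$, take $\bm w=\bm o^{(1)}-\bm o^{(0)}$ and $b=-\bm w\cdot(\bm o^{(0)}+\bm o^{(1)})/2$. The two scores are then $-|\bm w|^2/2$ and $|\bm w|^2/2$.

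(ii) The features depend only on the reduced states. If these differ on some window, Eq.~\eqref{eq:parseval} applied to their difference gives a string $Q\in\cP$ with different expectations, and $Q=U^\dagger OU$ for some $U$. Every window of width $m'$ lies in one of width $m$, which gives the implication. For the converse, consider the two states $2^{-1/2}(\ket{0^m}\pm\ket{1^m})\otimes\ket{0^{n-m}}$. They differ on the first window of width $m$. They agree on every narrower window, because tracing out any of the first $m$ qubits removes the cross terms.

(iii) Take $\theta=\pi/2$, so that $R_y(\theta)^\dagger XR_y(\theta)=Z$. The score $1-o_1-2o_2$ is the expectation of
\[
\I\otimes\I-Z\otimes\I-2\,\I\otimes Z=\operatorname{diag}(-2,2,0,4).
\]
It equals $-2(1-u^2)$ on $\ket{\psi_u}$, and $2(1-v^2)$ on $\ket{\psi_{v+}}$, on $\ket{\psi_{v-}}$ and on any mixture of the two. The first value is negative for $u<1$ and the second is positive for $v<1$. The remaining cases $u=1$ and $v=1$ are the common state $\ket{10}$.
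\end{proof}

\end{document}
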